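# Diffusion approximation and concentration of constant step-size SGD with optimal dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) with constant step-size $\gamma$ on a smooth, strongly convex objective in dimension $d$. The gradient noise is non-degenerate and may be discrete and state-dependent. Only its one-dimensional marginals are assumed sub-Gaussian. We prove that, up to logarithms, the invariant distribution is within Wasserstein-1 distance $\gamma\sqrt d$ of the invariant distribution of the associated diffusion. This rate is optimal. It gains a factor $\sqrt d$ over what bounds on the norm and covariance of the noise can give, and it remains informative at step-sizes of order $1/d$. We also show that every Lipschitz function of the iterates concentrates with a dimension-free constant once $\gamma\lesssim 1/d$, up to logarithms, even when the noise itself has no such property. This threshold is sharp as well. Both results follow from a bound on the Fisher information of the slightly smoothed iterates.

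## 1 Introduction

Our starting point is the problem
$$\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta):=\mathbb E_\zeta[\ell(\theta,\zeta)],$$
with $\mathcal L$ smooth and strongly convex, and the SGD iteration
$$\theta_{t+1}=\theta_t-\gamma\big(\nabla\mathcal L(\theta_t)+\varepsilon_{\zeta_t}(\theta_t)\big),\tag{1}$$
driven by i.i.d. samples $\zeta_t$. For fixed $\gamma$, the iterates form a Markov chain whose invariant distribution $\pi_\gamma$ describes the output of the algorithm.

Merad and Gaïffas [1] studied how $\pi_\gamma$ inherits concentration from the noise. Their dimension-free results assume that every Lipschitz function of the noise concentrates. They asked whether this follows from the usual hypothesis of statistics, which concerns linear functions only. For a single gradient it does not (Proposition 3). The question that matters for SGD is therefore what the weaker hypothesis says about $\pi_\gamma$.

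We show that under this hypothesis the whole law $\pi_\gamma$ is essentially determined by the objective and the noise covariance $\Sigma(\theta)$. It is close to the invariant distribution $\widetilde\pi_\gamma$ of
$$d\vartheta_t=-\nabla\mathcal L(\vartheta_t)\,dt+\sqrt\gamma\,\Sigma(\vartheta_t)^{1/2}\,d\beta_t,\tag{2}$$
where $\beta$ is a Brownian motion.

The difficulty lies in the dimension. The iterate sits at distance about $\sqrt{\gamma d}$ from the optimum, and each coordinate fluctuates by about $\sqrt\gamma$. In regression problems the standard step-size is of order $1/d$. There, an approximation error of order $\gamma d$ says nothing, while an error of order $\gamma\sqrt d$ is as small as the fluctuation of one coordinate.

### 1.1 Main contributions

- We prove $\mathcal W_1(\pi_\gamma,\widetilde\pi_\gamma)=\widetilde O(\gamma\sqrt d)$ for step-sizes up to order $1/d$ (Theorem 1). We assume no density, no independence between coordinates and no smoothness beyond Lipschitz conditions.
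- We show that this rate is optimal. We also show that for isotropic noise of norm $O(\sqrt d)$ the error can be of order $\gamma d$ (Proposition 2).
- We obtain high-confidence bounds for all Lipschitz functions of the iterates from sub-Gaussian marginals (Theorem 2). The step-size below which they are dimension-free is optimal up to logarithms (Proposition 3).
- We apply these results to regularized logistic regression with an arbitrary non-degenerate sub-Gaussian design (Corollary 1).

### 1.2 Related works

**Approximation of the invariant distribution.** The Markov chain view of SGD is developed in [1, 2, 3]. For additive noise, Wang et al. [4] approximate $\pi_\gamma$ by a Gaussian with error $O(\gamma\log(1/\gamma))$. Seo [5] removes the logarithm, and reports concurrent work of Zhang and Xie on multiplicative noise. These rates are for fixed dimension. Cheng et al. [6] compare chains with state-dependent non-Gaussian noise to diffusions, with polynomial dependence on $d$. For samplers with injected Gaussian noise, Paulin and Whalley [7] obtain a $\sqrt d$ dependence when the gradient noise satisfies a Poincaré inequality or is suitably bounded.

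**Central limit theorems.** For a quadratic objective and additive noise, $\pi_\gamma$ is the law of a weighted sum of about $n=1/\gamma$ independent vectors. Moment assumptions give the Wasserstein rate $d/\sqrt n$ [8, 9], which corresponds to $\gamma d$. The rate $\sqrt{d/n}$ holds under a Poincaré inequality [10], an assumption of the same nature as that of [1].

**High-dimensional limits.** At step-size $1/d$, the works [11, 12] derive limits for specific statistics of the iterates, under Gaussian data or structural assumptions on these statistics. They allow non-convex objectives. We need strong convexity, but we control all Lipschitz statistics at once.

**Tools.** We rely on van Handel's convex-order comparison theorem [13] and on the coupling of Hua, Song and Tudose [14]. We combine them with Stein kernels built as in [15], the HWI inequality [16] and Stein's method for diffusions [17]. Bounding selection effects by mutual information is an idea of [18], and an inequality in the direction opposite to our (7) appears in [19]. The use of slow entropy growth to get regularity of a random walk is inspired by [20]. Lemma 5 is a dyadic form of stochastic localization [21]. The proof of Theorem 2 borrows Krylov's device of shaking the coefficients [22] and the John–Nirenberg stopping argument.

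### 1.3 Paper organization

Section 2 gives the assumptions. Section 3 states the Fisher information bound, Section 4 the approximation theorem and Section 5 the confidence bounds. Section 6 treats logistic regression and Section 7 concludes. The proofs are in the appendices.

## 2 Setting and notations

We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of vectors, matrices and tensors. We set $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ for random vectors and $\|V\|_\infty=\sup|V|$ for functions. The letters $Z,Z',Z_1,\dots$ denote standard Gaussian vectors independent of everything else. Entropy, mutual information and Fisher information are written $\mathsf h$, $\mathsf I$ and $\mathsf J$. Thus $\mathsf J(W)=\mathbb E|\nabla\log p(W)|^2$ if $W$ has density $p$. Wasserstein distances $\mathcal W_p$ between random vectors refer to their laws.

**Definition 1.** A vector $A$ is *$a$-sub-Gaussian* if $\mathbb Ee^{\langle v,A\rangle}\le e^{a^2|v|^2/2}$ for all $v\in\mathbb R^d$. For a centered vector $B$, let
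$$\|B\|_*=\inf\{a+\|B''\|_2:\ B=B'+B'',\ B'\text{ is }a\text{-sub-Gaussian}\}.$$

A sub-Gaussian vector is centered, and $\|B\|_*\le\|B\|_2\le\sqrt d\,\|B\|_*$.

**Assumption 1.** $\mathcal L$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Its minimizer is $\theta^\star$.

**Assumption 2.** For every $\theta$, the noise $\varepsilon_\zeta(\theta)$ is $K$-sub-Gaussian, and its covariance satisfies $\Sigma(\theta)\succeq\sigma^2I$ with $\sigma>0$.

**Assumption 3.** For all $\theta,\theta'$:

(i) $\mathcal W_2(\varepsilon_\zeta(\theta),\varepsilon_\zeta(\theta'))\le L_{\mathcal W}|\theta-\theta'|$;

(ii) some coupling $(\varepsilon,\varepsilon')$ of these two laws satisfies $\|\varepsilon-\varepsilon'\|_*\le L_*|\theta-\theta'|$.

Part (i) is Assumption 5 of [1], and it implies (ii) with $L_*=L_{\mathcal W}$. We name both constants because their sizes differ. In logistic regression $L_{\mathcal W}$ is of order $\sqrt d$, while $L_*=O(\sqrt{\log d})$. Only $L_*$ enters our error bounds.

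Throughout, the step-size satisfies
$$\gamma\le\frac1L\wedge\frac{\mu}{2L_{\mathcal W}^2}\wedge\frac1{\mu d}.\tag{3}$$
Up to constants, the first two conditions are those under which [1, Proposition 4] proves $\mathcal W_2$ contraction. They ensure that $\pi_\gamma$ and $\widetilde\pi_\gamma$ exist and are unique. We put
$$\kappa=\frac L\mu\vee\frac{L_*}\mu\vee\frac K\sigma,\qquad \Lambda=\log\frac e{\gamma\mu},\qquad \omega=1+\gamma\mu d\Lambda\le2\Lambda .$$
The letter $C$ denotes quantities bounded by a universal polynomial in $\kappa$, and $c$ denotes positive universal constants.

## 3 Regularity of the Invariant Distribution

The measure $\pi_\gamma$ may be singular. Our first result shows that smoothing it, at a scale only logarithmically larger than one noise increment, makes it very regular.

**Proposition 1.** *Under Assumptions 1–3 and (3), there is $0<r\le CK\gamma\sqrt\Lambda$ such that, for $\theta\sim\pi_\gamma$,*
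$$\mathsf J(\theta+rZ)\le\frac{C\omega^2}{K^2\gamma^2}.$$

The proof is in Section B.1. Smoothing alone gives the bound $d/r^2$, so the dynamics gains a factor $d$ up to logarithms. The mechanism is a balance of entropy. If the Fisher information were large, a few SGD steps would increase the entropy, which cannot happen at stationarity. We prove this up to an error that is a fraction of the Fisher information at a slightly finer scale, and then iterate over $\log d$ scales.

## 4 Wasserstein Approximation

**Theorem 1.** *Under Assumptions 1–3 and (3),*
$$\mathcal W_1(\pi_\gamma,\widetilde\pi_\gamma)\le CK\gamma\sqrt d\,\Lambda\,\omega .$$

The proof is in Section B.2. The logarithmic factor is at most $2\Lambda^2$, and at most $2\Lambda$ when $\gamma\mu d\Lambda\le1$. For bounded $\kappa$ and $\gamma\mu d\Lambda^2\to0$, the error is negligible compared with the fluctuation scale $K\sqrt{\gamma/\mu}$. The diffusion then gives the distribution of every Lipschitz statistic at that scale.

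The next statement shows that the rate is optimal and that sub-Gaussianity is responsible for it.

**Proposition 2.** *Let $\mathcal L(\theta)=|\theta|^2/2$. In every dimension there are additive noises with identity covariance such that, respectively:*

*(a) the noise is $2$-sub-Gaussian and $\mathcal W_1(\pi_\gamma,\widetilde\pi_\gamma)\ge c\gamma\sqrt d$ for all $\gamma\le c$;*

*(b) the noise has norm at most $\sqrt{2d}$ and $\mathcal W_1(\pi_\gamma,\widetilde\pi_\gamma)\ge c\gamma d$ for all $\gamma\le c/d$.*

The proof is in Section B.4.

## 5 Confidence bounds

A $\mathcal W_1$ estimate gives little control of tails. A non-stationary version of Proposition 1 provides this control at every time and from every starting point.

**Theorem 2.** *Grant Assumptions 1–3 and (3). For every deterministic $\theta_0$, every $t\ge0$ and every $1$-Lipschitz $f$,*
$$\log\mathbb Ee^{\lambda(f(\theta_t)-\mathbb Ef(\theta_t))}\le C\lambda^2K^2\Big(\frac\gamma\mu+\gamma^2d\Lambda^2\Big)\qquad\text{for }|\lambda|\le\frac1{CK\gamma\sqrt d\,\Lambda}.$$
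*Hence, for $\delta\le1/2$, with probability at least $1-\delta$,*
$$f(\theta_t)-\mathbb Ef(\theta_t)\le CK\Big(\sqrt{\gamma\log(1/\delta)/\mu}+\gamma\sqrt d\,\Lambda\log(1/\delta)\Big).$$
*The same bounds hold under $\pi_\gamma$.*

The proof is in Section B.3. When $\gamma\mu d\Lambda^2\le1$, every $1$-Lipschitz function is sub-exponential with constant $CK\sqrt{\gamma/\mu}$. This is the conclusion of [1, Proposition 3(b)], obtained without any concentration assumption on nonlinear functions of the noise. The term $\gamma^2d$ cannot be removed.

**Proposition 3.** *Let $\mathcal L(\theta)=|\theta|^2/2$. In every dimension there is an additive $2$-sub-Gaussian noise with identity covariance such that $\operatorname{Var}_{\pi_\gamma}|\theta|\ge\gamma^2d/96$ for all $\gamma\le1$.*

The proof is in Section B.4. A variance bound of order $\gamma$ therefore fails when $\gamma d\to\infty$. The case $\gamma=1$ is the classical example of a sub-Gaussian vector whose norm does not concentrate.

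## 6 Application to logistic regression

Let $\zeta=(X,Y)\in\mathbb R^d\times\{0,1\}$ and
$$\ell(\theta,\zeta)=\log\big(1+e^{\langle X,\theta\rangle}\big)-Y\langle X,\theta\rangle+\tfrac\mu2|\theta|^2,\qquad 0<\mu\le1 .$$

**Corollary 1.** *Assume that $\mathbb Ee^{\langle v,X\rangle^2}\le2$ for all unit vectors $v$, and that $\mathbb E[\operatorname{Var}(Y|X)XX^\top]\succeq\sigma^2I$. Then Theorems 1 and 2 hold for all $\gamma\le c\mu/d$, with $K=O(1)$ and $\kappa=O(\sqrt{\log 2d}/\mu+1/\sigma)$.*

The proof is in Section B.5. For fixed $\mu,\sigma$ and $\gamma=c\mu/d$, we get $\mathcal W_1(\pi_\gamma,\widetilde\pi_\gamma)\le d^{-1/2}\operatorname{polylog}d$. The covariates may be discrete and arbitrarily dependent, and the model need not be well specified.

## 7 Conclusion and Discussion

Sub-Gaussian marginals suffice for the diffusion approximation to hold at its optimal rate, up to step-sizes of order $1/d$. Below the same threshold, up to logarithms, SGD produces concentration of measure that the noise need not have.

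We do not know whether the logarithms or the lower bound on $\Sigma$ can be removed, or whether the tails in Theorem 2 are sub-Gaussian throughout. As in [1], the sub-Gaussian constant is uniform in $\theta$, so unconstrained least squares is not covered.

## References

1. I. Merad, S. Gaïffas. Convergence and concentration properties of constant step-size SGD through Markov chains. arXiv, 2023.
2. G. Pflug. Stochastic minimization with constant step-size: asymptotic laws. *SIAM J. Control Optim.*, 1986.
3. A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
4. Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
5. J. Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.
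6. X. Cheng, D. Yin, P. Bartlett, M. Jordan. Stochastic gradient and Langevin processes. *ICML*, 2020.
7. D. Paulin, P. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.
8. A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 2018.
9. X. Fang, Z.-Y. Su, J. Wang, X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
10. T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.
11. G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. *Comm. Pure Appl. Math.*, 2024.
12. E. Collins-Woodfin, C. Paquette, E. Paquette, I. Seroussi. Hitting the high-dimensional notes. *Inf. Inference*, 2024.
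13. R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
14. D. Hua, A. Song, S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.
15. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
16. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
17. J. Gorham, A. Duncan, S. Vollmer, L. Mackey. Measuring sample quality with diffusions. *Ann. Appl. Probab.*, 2019.
18. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
19. L. Barnes, A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802.
20. I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
21. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
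22. N. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 2000.
23. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows*. Birkhäuser, 2008.
24. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
25. H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.
26. S. Cerrai. *Second Order PDE's in Finite and Infinite Dimension*. Springer, 2001.

## A Preliminary lemmas

In this appendix $C$ is universal. We call $W$ *regular* if it has a smooth positive density, a finite second moment and finite Fisher information. We use four known facts.

**(F1)** [23, Theorem 8.3.1] Suppose the law of $U_r$ is weakly continuous in $r$, and $\frac d{dr}\mathbb E\varphi(U_r)=\mathbb E\langle\nabla\varphi(U_r),V_r\rangle$ for all $\varphi\in C_c^\infty$. Then $\mathcal W_2(U_0,U_1)\le\int_0^1\|\mathbb E[V_r|U_r]\|_2\,dr$.

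**(F2)** [16] If $W$ is regular and $U$ is square-integrable, then $\mathsf h(U)-\mathsf h(W)\le\mathcal W_2(U,W)\sqrt{\mathsf J(W)}$.

**(F3)** De Bruijn's identity reads $\partial_s\mathsf h(U+\sqrt sZ)=\frac12\mathsf J(U+\sqrt sZ)$. Both $\mathsf J$ and $\mathcal W_2^2$ are convex under mixtures of laws. In particular, $\mathsf J(U+\sqrt sZ)$ is nonincreasing in $s$ and at most $d/s$.

**(F4)** [13, Theorem 1.1], [14, Proposition 3.3] There is a universal $c_0\in(0,1]$ with the following property. Every finitely supported $c_0$-sub-Gaussian $A$ can be coupled with $\widehat Z\sim\mathcal N(0,I)$ so that $\mathbb E[\widehat Z|A]=A$, and the law of $\widehat Z$ given $A$ has a log-concave density with respect to $\mathcal N(0,I)$.

Conditional expectations on finite $\sigma$-fields approximate any vector in $L^2$. They preserve sub-Gaussian constants and do not increase $\|\cdot\|_*$. We may therefore assume finite support when proving (5), Lemma 3(c) and Lemma 4.

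**Lemma 1.** *Let $A$ be as in (F4). There are a vector $Y$ and a symmetric matrix $\tau$, both functions of $(A,Z_1)$, such that:*

- *$A+Y\sim\mathcal N(0,I)$, and $Y$ is $1$-sub-Gaussian given $A$;*
- *$\|\tau\|_{\rm op}\le1$ and $\mathbb E\tau=I-\operatorname{Cov}A$;*
- *for an independent $\Gamma\sim\mathcal N(0,Q)$, for $Y_r=\sqrt r\,Y+\sqrt{1-r}\,\Gamma$ and for $\varphi\in C_b^\infty$,*
$$\frac d{dr}\mathbb E[\varphi(Y_r)|A]=\frac12\mathbb E\big[\langle\tau-Q,\nabla^2\varphi(Y_r)\rangle\big|A\big].\tag{4}$$

*For independent triples $(A_i,Y_i,\tau_i)$, identity (4) also holds for $\sum Y_i$ and $\sum\tau_i$, given all the $A_i$.*

*Proof.* By (F4) and Caffarelli's contraction theorem [24], we can take $Y=T_A(Z_1)$, where each $T_a$ is $1$-Lipschitz and $\mathbb ET_a(Z_1)=0$. Gaussian concentration gives the sub-Gaussian bound. Let $\tau$ be the symmetric part of
$$\nabla T_A(Z_1)\int_0^1\mathbb E_{Z_2}\nabla T_A\big(qZ_1+\sqrt{1-q^2}Z_2\big)^\top dq .$$
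Then $\|\tau\|_{\rm op}\le1$, and the Gaussian covariance identity gives
$$\mathbb E[\langle Y,\nabla\varphi(Y)\rangle|A]=\mathbb E[\langle\tau,\nabla^2\varphi(Y)\rangle|A].$$
This identity is additive over independent summands. Quadratic $\varphi$ gives $\mathbb E\tau=\mathbb EYY^\top=I-\operatorname{Cov}A$. Differentiating in $r$ and integrating by parts in $\Gamma$ gives (4). ∎

Take $Q=I$ in (4) and use $|\tau-I|\le2\sqrt d$. For every $c_0$-sub-Gaussian $A$, this gives
$$|\mathbb E\varphi(A+Z)-\mathbb E\varphi(Z)|\le\sqrt d\,\|\nabla^2\varphi\|_\infty.\tag{5}$$

**Lemma 2.** *Let $W$ be regular and independent of $(A,B)$, where $A$ is $a$-sub-Gaussian and $B$ is centered. For every measurable matrix-valued $M$ with $\|M\|_\infty\le1$,*
$$\|M(W+A)B\|_2\le C\|B\|_*\sqrt{1+a^2\mathsf J(W)}.$$
*The same bound holds for $\|\mathbb E[B|W+A]\|_2$.*

*Proof.* If $B'$ is $a'$-sub-Gaussian and $M$ is a fixed matrix with $|M|\le1$, then
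$$\mathbb Ee^{|MB'|^2/(4a'^2)}=\mathbb Ee^{\langle Z,MB'\rangle/(\sqrt2a')}\le\mathbb Ee^{|M^\top Z|^2/4}\le\sqrt2.\tag{6}$$
Apply the Donsker–Varadhan inequality conditionally on a random variable $O$. It gives
$$\|M(O)B'\|_2^2\le4a'^2\big(1+\mathsf I(B';O)\big),\qquad\|\mathbb E[A|O]\|_2^2\le2a^2\,\mathsf I(A;O).$$
We have $\mathsf I(A;W+rA)=\mathsf h(W+rA)-\mathsf h(W)$. Let $\iota<\infty$ be the supremum of this quantity over $r\in[0,1]$. By (F1), $\mathcal W_2(W,W+rA)\le a\sqrt{2\iota}$. By (F2), $\iota\le a\sqrt{2\iota\,\mathsf J(W)}$. Hence
$$\mathsf I(A;W+A)\le2a^2\mathsf J(W).\tag{7}$$
Now write $B=B'+B''$ as in Definition 1, with $W$ independent of $(A,B',B'')$. Data processing gives $\mathsf I(B';W+A)\le\mathsf I(A;W+A)$, and $|MB''|\le|B''|$. This proves the first claim. For the second, let $M$ be the unit row vector in the direction of $\mathbb E[B|W+A]$. ∎

For $u\in C_b^\infty$ and a centered law $\nu$, define
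$$\mathcal E(w,\nu)=\mathbb E\Big[u(w+A+Z)-u(w+Z)-\tfrac12\langle\operatorname{Cov}A,\nabla^2u(w+Z)\rangle\Big],\qquad A\sim\nu .$$

**Lemma 3.** *Let $A_0\sim\nu_0$ and $A_1\sim\nu_1$ be $a$-sub-Gaussian, and let $W$ be regular and independent of the pair. Put $\eta=\|A_1-A_0\|_*\sqrt{1+a^2\mathsf J(W)}$. Then:*

*(a) $\mathcal W_2(W+A_0,W+A_1)\le C\eta$;*

*(b) $\|g(W+A_1)-g(W+A_0)\|_2\le C\eta$ for every $1$-Lipschitz $g$;*

*(c) if $a=c_0$, then $|\mathbb E\mathcal E(W,\nu_1)-\mathbb E\mathcal E(W,\nu_0)|\le C\sqrt d\,\|\nabla^3u\|_\infty\,\eta$.*

*Proof.* Let $B=A_1-A_0$ and $A_t=A_0+tB$. By Hölder's inequality, $A_t$ is $a$-sub-Gaussian for $t\in[0,1]$. Part (a) follows from (F1) and Lemma 2. For (b), assume by approximation that $g$ is smooth, differentiate in $t$, and apply Lemma 2 with $M=\nabla g^\top$.

For (c), fix $t$ and apply Lemma 1 to $A=A_t$. Put $\widehat Z=A+Y$ and $F(y)=\mathbb E\nabla u(W+y)$. Since $\mathbb E[Y|A,B]=0$, we have $\mathbb EB\widehat Z^\top=\mathbb EBA^\top$. The derivative in $t$ of $\mathbb E\mathcal E(W,\operatorname{Law}A_t)$ is therefore
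$$\mathbb E\big\langle\nabla u(W+A+Z)-\nabla u(W+A+Y),B\big\rangle+\mathbb E\big\langle F(\widehat Z)-\mathbb EF(Z)-\mathbb E[\nabla F(Z)]\widehat Z,\,B\big\rangle .$$
By (4) with $Q=I$, the first term equals
$$-\frac12\int_0^1\mathbb E\big\langle\tau-I,\ \nabla^3u(W+A+Y_r)B\big\rangle\,dr .$$
Here $|\tau-I|\le2\sqrt d$ and $A+Y_r$ is $\sqrt2$-sub-Gaussian. Lemma 2, with $\nabla^3u$ viewed as a $d^2\times d$ matrix, bounds this term as required.

For the second term, apply the Gaussian Poincaré inequality twice. Its absolute value is at most $\|\nabla^2F\|_\infty\|B\|_2\le\sqrt d\,\|\nabla^3u\|_\infty\|B\|_*$. ∎

**Lemma 4.** *Let $W,N,A_1,\dots,A_m$ be independent, with $W$ regular, each $A_i$ $c_0$-sub-Gaussian, and $N\sim\mathcal N(0,\sum_i\operatorname{Cov}A_i)$. Then*
$$\mathcal W_2\Big(W+\sum_iA_i+\sqrt mZ,\ W+N+\sqrt mZ\Big)\le\tfrac12\sqrt{m\,\mathsf J(W)} .$$

*Proof.* Apply Lemma 1 to each $A_i$ independently. Let $D=\sum(\tau_i-\mathbb E\tau_i)$, let $\Gamma\sim\mathcal N(0,\sum\mathbb E\tau_i)$ be independent, and put
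$$U_r=W+\sum A_i+\sqrt r\sum Y_i+\sqrt{1-r}\,\Gamma .$$
Let $\rho=\nabla\log p(W)$ be the score of $W$. By (4) and an integration by parts in $W$,
$$\frac d{dr}\mathbb E\varphi(U_r)=\frac12\mathbb E\langle D,\nabla^2\varphi(U_r)\rangle=-\frac12\mathbb E\langle D\rho,\nabla\varphi(U_r)\rangle .$$
By independence, $\|D\rho\|_2^2\le m\,\mathsf J(W)$. So (F1) gives $\mathcal W_2(U_0,U_1)\le\frac12\sqrt{m\mathsf J(W)}$. Finally, $U_1$ has the law of $W+\sqrt mZ$, and $\Gamma+N$ has the law of $\sqrt mZ$. Adding $N$ to $U_0$ and $U_1$ finishes the proof. ∎

Lemmas 3 and 4 require noise that is independent of $W$. To reach this situation, we will evaluate the noise law at increasingly blurred copies of the current point.

**Lemma 5.** *Let $n\ge d$, $s\ge1$ and $1\le R=2^k\le n$. For a square-integrable $x$ and an independent Brownian motion $\beta$, put*
$$W=x+\sqrt sZ,\qquad z_{-1}=x,\qquad z_j=W+\beta_{2^j}\quad(j\ge0).$$
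*The law of $W$ given $(z_j,z_{j+1})$ is almost surely regular. Its Fisher information $\mathsf J_j$ satisfies $\mathbb E\mathsf J_k=\mathsf J(W)+d/R$ and*
$$\sum_{j=-1}^{k-1}\frac1n\Big\||z_{j+1}-z_j|\sqrt{1+\mathsf J_j}\Big\|_2\le3\sqrt{\frac Rn}\sqrt{1+\mathsf J(W)}+\frac dn\big(k+3\sqrt s\big).$$

*Proof.* For $j=-1$, the conditional law is Gaussian and $\mathsf J_{-1}=d(1+1/s)$. Since $\|z_0-x\|_2^2=(s+1)d$, this term is at most $3\sqrt s\,d/n$.

For $j\ge0$, the increment $z_{j+1}-z_j$ is independent of $(W,z_j)$, so the conditional law depends on $z_j$ only. Its score is $\nabla\log p(W)+2^{-j}\beta_{2^j}$, which gives $\mathbb E\mathsf J_j=\mathsf J(W)+2^{-j}d$. The $j$-th term is thus at most $\big(\sqrt{2^jd(1+\mathsf J(W))}+d\big)/n$. Sum over $j$ and use $d\le n$. ∎

## B Proofs of the main results

Put $n=1/(\gamma\mu)$, so that $n\ge d$, $\Lambda=\log(en)$ and $\omega=1+d\Lambda/n$. In the variable $x=c_0(\theta-\theta^\star)/(K\gamma)$, iteration (1) becomes
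$$x_{t+1}=x_t-b(x_t)+\xi_t,\qquad\xi_t\sim\nu_{x_t}\text{ given the past}.$$
We denote its kernel by $P$ and its invariant law by $\pi$. The assumptions and (3) give the following properties.

- We have $b(0)=0$ and $\langle b(x)-b(y),x-y\rangle\ge|x-y|^2/n$. The map $b$ is $\kappa/n$-Lipschitz, and $\mathrm{id}-b$ is $(1-1/n)$-Lipschitz.
- Each $\nu_x$ is $c_0$-sub-Gaussian. Its covariance $S(x)$ satisfies $\varsigma^2I\preceq S(x)\preceq I$, with $\varsigma=c_0/\kappa$.
- We have $\mathcal W_2(\nu_x,\nu_y)\le|x-y|/\sqrt{2n}$. Some coupling of $\nu_x$ and $\nu_y$ has $\|\xi-\xi'\|_*\le\kappa|x-y|/n$.

It follows that $\mathcal W_2^2(\delta_xP,\delta_yP)\le(1-\frac1{2n})|x-y|^2$. So $P^t$ multiplies Lipschitz constants by at most $e^{-t/(4n)}$.

Both $\mathbb E|x_t|^2$ and $\mathbb E|x_t-\mathbb Ex_t|^2$ obey the recursion $v_{t+1}\le(1-1/n)v_t+d$. A bound of $nd$ on either one is therefore preserved in time, and both bounds hold under $\pi$.

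The map $S^{1/2}$ is $n^{-1/2}$-Lipschitz. Indeed, for a coupling $(\xi,\xi')$, apply the inequality $|(T^*T)^{1/2}-(T'^*T')^{1/2}|\le\sqrt2\,|T-T'|$ of [25] to the operators $Tv=\langle\xi,v\rangle$ and $T'v=\langle\xi',v\rangle$ from $\mathbb R^d$ to $L^2$.

After a time change, (2) has generator
$$\mathcal Au=-\langle b,\nabla u\rangle+\tfrac12\langle S,\nabla^2u\rangle .$$
Synchronous coupling contracts mean squared distances by $e^{-t/n}$. So this diffusion has a unique invariant law $\widetilde\pi$, which is square-integrable.

### B.1 Proof of Proposition 1

We prove a stronger statement. Proposition 1 follows from it by taking $x_0\sim\pi$, letting $T\to\infty$ and undoing the scaling.

**Lemma 6.** *There is $s_*\in[1,C\Lambda]$ such that, whenever $\mathbb E|x_0-\mathbb Ex_0|^2\le nd$,*
$$\sum_{t<T}\mathsf J(x_t+\sqrt{s_*}Z)\le C(T\omega^2+d\Lambda)\qquad\text{for all }T\ge1 .$$

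*Proof.* Let $m=\lceil64/\varsigma^4\rceil$, $q=\lceil\log_2d\rceil$ and $s_*=1+2mq$. Write $J_t(s)=\mathsf J(x_t+\sqrt sZ)$. Fix $t$ and $s\in[1,s_*]$. We use the notation of Lemma 5 with $x=x_t$, and choose $R$ below. The last term in that lemma is at most $C\omega$.

*Step 1: freezing the noise.* Let $a_i=\mathbb Ex_{t+i}-\mathbb Ex_t$. Let $U(z)$ be a sum of $m$ fresh independent vectors with laws $\nu_{z+a_i}$, $0\le i<m$.

The centered drifts satisfy $\|b(x_{t+i})-\mathbb Eb(x_{t+i})\|_2\le\kappa\sqrt{d/n}\le\kappa$. Hence $\|x_{t+i}-x_t-a_i\|_2\le m(\kappa+\sqrt d)$ for $i\le m$. Couple each $\xi_{t+i}$ optimally, given the past, with a draw from $\nu_{x_t+a_i}$. This gives
$$\mathcal W_2\big(x_{t+m}-a_m,\ x_t+U(x_t)\big)\le m\kappa+m^2(\kappa+\sqrt d)/\sqrt{2n}\le C .$$

*Step 2: making the noise Gaussian.* The vector $U(z)$ is $\sqrt m$-sub-Gaussian, and some coupling has $\|U(z)-U(z')\|_*\le2\sqrt m\,\kappa|z-z'|/n$. For each $-1\le j<k$, apply Lemma 3(a) to $U(z_j)$ and $U(z_{j+1})$, conditionally on $(z_j,z_{j+1})$. By (F3) and Lemma 5,
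$$\mathcal W_2\big(W+U(x_t),\,W+U(z_k)\big)\le C_1m\kappa\sqrt{R/n}\,\sqrt{J_t(s)}+C\omega,$$
with $C_1\ge1$ universal.

Let $R$ be the largest power of two with $C_1\kappa\sqrt{R/n}\le\varsigma^2/16$, so that $d/R\le C$. If there is no such $R\ge1$, then $J_t(s_*)\le d\le n\le C$ and the lemma is trivial.

Put $W'=W+\sqrt mZ'$. Let $N$ be, conditionally on $(W,\beta,Z')$, centered Gaussian with covariance $\sum_iS(z_k+a_i)$. Lemma 4, applied given $z_k$, shows that
$$\mathcal W_2\big(W'+U(z_k),\,W'+N\big)\le\tfrac12\sqrt{m\big(J_t(s)+d/R\big)} .$$
Since $\sqrt m/2\le m\varsigma^2/16$, the three estimates combine into
$$\mathcal W_2\big(x_{t+m}-a_m+\sqrt{s+m}\,Z,\ W'+N\big)\le\frac{m\varsigma^2}8\sqrt{J_t(s)}+C\omega.\tag{8}$$

*Step 3: Gaussian noise produces entropy.* With $z=z_k$,
$$\mathsf h(W'+N)-\mathsf h(W')=\big[\mathsf h(W'+N|z)-\mathsf h(W'|z)\big]-\big[\mathsf h(z|W'+N)-\mathsf h(z|W')\big].$$
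The conditional covariance of $N$ is at least $m\varsigma^2I$. By (F3), the first bracket is therefore at least $\frac12m\varsigma^2J_t(s+2m)$.

For the second bracket, we have
$$\mathsf h(z|W')\ge\mathsf h(z|W,W')=\tfrac d2\log(2\pi eR),$$
$$\mathsf h(z|W'+N)\le\mathsf h(z-W'-N)\le\tfrac d2\log\big(2\pi e(R+2m)\big).$$
So this bracket is at most $md/R\le C$, and
$$\mathsf h(W'+N)-\mathsf h(W')\ge\tfrac12m\varsigma^2J_t(s+2m)-C.\tag{9}$$

*Step 4: iteration.* Let $h_t=\mathsf h(x_t+\sqrt{s+m}\,Z)$, so that $h_t=\mathsf h(W')$. By (F2), $\mathsf h(W'+N)-h_{t+m}$ is at most $\sqrt{J_{t+m}(s)}$ times the right side of (8). With (9) and Young's inequality, we get
$$J_t(s+2m)\le\tfrac18J_t(s)+\tfrac38J_{t+m}(s)+C\omega^2+\frac2{m\varsigma^2}(h_{t+m}-h_t).$$
Since $\mathbb E|x_t-\mathbb Ex_t|^2\le nd$, all the $h_t$ lie in an interval of length $\frac d2\log(1+n)$. Summing over $t<T$, the function $\Theta(s,T)=\sum_{t<T}J_t(s)$ satisfies
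$$\Theta(s+2m,T)\le\tfrac12\Theta(s,T+m)+C(T\omega^2+d\Lambda).$$
Apply this inequality $q$ times. The remaining term is $2^{-q}\Theta(1,T+mq)\le T+mq$, because $J_t(1)\le d\le2^q$. The other terms sum to at most $C(T\omega^2+d\Lambda)$. ∎

### B.2 Proof of Theorem 1

Write $H_sf(x)=\mathbb Ef(x+\sqrt sZ)$. We first solve a Stein equation approximately, with dimension-free Hilbert–Schmidt bounds on the derivatives.

**Lemma 7.** *For every $1$-Lipschitz $f\in C_b^\infty$, there is $u\in C_b^\infty$ with*
$$\|\nabla u\|_\infty\le\tfrac23n,\qquad\|\nabla^2u\|_\infty\le C\sqrt n,\qquad\|\nabla^3u\|_\infty\le C\Lambda,$$
*and $\|f-\frac1nH_su+\mathcal AH_su\|_\infty\le C\sqrt{sd}$ for all $s\ge1$.*

*Proof.* Replace $b$ and $S^{1/2}$ by $\hat b=H_1b$ and $\hat\sigma=H_1S^{1/2}$. These are smooth, and they satisfy the same Lipschitz, monotonicity and ellipticity bounds. Let $\hat{\mathcal A}$ and $Q_t$ be the generator and semigroup of the resulting diffusion, and let
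$$\mathcal R_r=\int_0^\infty e^{-t/r}Q_t\,dt=(1/r-\hat{\mathcal A})^{-1}.$$
For such coefficients and $V\in C_b^\infty$, each derivative of $Q_tV$ is bounded uniformly in $t$ [26, Chapter 1]. So $\mathcal R_r$ preserves $C_b^\infty$.

*First derivatives.* By Itô's formula, the derivative $D_t$ of the stochastic flow satisfies $\mathbb E|D_tv|^2\le e^{-t/n}|v|^2$. For scalar $V$, the chain rule and the Bismut–Elworthy–Li formula give, respectively,
$$|\nabla Q_tV|^2\le e^{-t/n}Q_t|\nabla V|^2,\qquad|\nabla Q_tV|^2\le Q_t(V^2)/(\varsigma^2t).$$
Both inequalities can be summed over the components of a tensor-valued $V$. Therefore
$$\|\nabla\mathcal R_rV\|_\infty\le\frac{\|\nabla V\|_\infty}{1/r+1/(2n)},\qquad\|\nabla\mathcal R_rV\|_\infty\le\frac{2\sqrt r}\varsigma\|V\|_\infty.\tag{10}$$

*Second derivatives.* The commutator $\mathcal Cg=\nabla\hat{\mathcal A}g-\hat{\mathcal A}\nabla g$ satisfies $|\mathcal Cg|\le\frac\kappa n|\nabla g|+n^{-1/2}|\nabla^2g|$. Let $g=\mathcal R_rV$ with $r\le n$, and put $r'=\varsigma^2r/16$. Differentiating the resolvent equation gives
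$$\nabla g=\mathcal R_{r'}\big[(1/r'-1/r)\nabla g+\nabla V+\mathcal Cg\big].$$
By (10), $\|\nabla^2g\|_\infty\le\frac{\sqrt r}2\big(C\|\nabla V\|_\infty+n^{-1/2}\|\nabla^2g\|_\infty\big)$. Absorbing the last term,
$$\|\nabla^2\mathcal R_rV\|_\infty\le C\sqrt r\,\|\nabla V\|_\infty.\tag{11}$$
Now take $g=\mathcal R_nf$ and $u=H_1g$. The first two bounds of the lemma follow from (10) and (11).

*Third derivatives.* We have $\nabla g=\mathcal R_nF$, where $F=\nabla f+\mathcal Cg$ satisfies $\|F\|_\infty\le C$. Let $r_i=2^{-i}n$ and $p=\lceil\log_2n\rceil$. The resolvent identity gives
$$\nabla g=\mathcal R_{r_p}F+\sum_{i<p}\frac1{r_i}\mathcal R_{r_i}\mathcal R_{r_{i+1}}F .$$
By (11) and the second bound in (10), each term of the sum has Hessian bounded by $C$. The first term has gradient bounded by $C$, since $r_p\le1$. Moreover $\|\nabla H_1V\|_\infty\le\|V\|_\infty$ by Gaussian integration by parts. Hence $\|\nabla^3u\|_\infty\le C\Lambda$.

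*The equation.* Apply $H_{s+1}$ to $f=g/n-\hat{\mathcal A}g$, and note that $|H_{s+1}f-f|\le\sqrt{2sd}$. With $y=x+\sqrt{s+1}\,Z$,
$$(\mathcal AH_{s+1}g-H_{s+1}\hat{\mathcal A}g)(x)=\mathbb E\Big[\langle\hat b(y)-b(x),\nabla g(y)\rangle+\tfrac12\langle S(x)-\hat\sigma(y)^2,\nabla^2g(y)\rangle\Big].$$
The two coefficient differences have mean norm at most $C\sqrt{sd}/n$ and $C\sqrt{sd/n}$. The whole expression is therefore bounded by $C\sqrt{sd}$. ∎

Fix such an $f$, and put $\bar u=H_{s_*+1}u$. We have $\widetilde\pi(\mathcal A\bar u)=0$, and $\bar u/n$ is $\frac23$-Lipschitz. Lemma 7 gives
$$\pi f-\widetilde\pi f\le\tfrac23\mathcal W_1(\pi,\widetilde\pi)+C\sqrt{d\Lambda}+|\pi(\mathcal A\bar u)|.\tag{12}$$
Let $x\sim\pi$, and let $\xi\sim\nu_x$ given $x$. By stationarity,
$$0=\mathbb E\big[\bar u(x-b(x)+\xi)-\bar u(x+\xi)\big]+\mathbb E\big[\bar u(x+\xi)-\bar u(x)\big].$$

*The drift term.* We have $\|b(x)\|_2\le\kappa\sqrt{d/n}$. By (5), $|\mathbb E[\nabla\bar u(x+\xi)|x]-\nabla\bar u(x)|\le C\sqrt d\,\Lambda$. By Taylor's formula, the first expectation equals $-\mathbb E\langle b(x),\nabla\bar u(x)\rangle$ up to an error of at most
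$$C\sqrt n\,\|b(x)\|_2^2+C\sqrt d\,\Lambda\,\|b(x)\|_2\le C\sqrt d\,\Lambda .$$

*The noise term.* The second expectation equals $\frac12\mathbb E\langle S(x),\nabla^2\bar u(x)\rangle+\mathbb E\mathcal E(W,\nu_x)$, where $W=x+\sqrt{s_*}Z$. Lemma 6 gives $\mathsf J(W)\le C\omega^2$. Use Lemma 5 with $n/2<R\le n$, and write
$$\mathcal E(W,\nu_x)=\sum_{j=-1}^{k-1}\big[\mathcal E(W,\nu_{z_j})-\mathcal E(W,\nu_{z_{j+1}})\big]+\mathcal E(W,\nu_{z_k}).$$
Apply Lemma 3(c) to the $j$-th bracket, conditionally on $(z_j,z_{j+1})$. Apply it to the last term conditionally on $z_k$, with $A_0=0$, for which $\mathcal E$ vanishes. Lemma 5 then yields
$$|\mathbb E\mathcal E(W,\nu_x)|\le C\sqrt d\,\Lambda\Big(\sqrt{1+\mathsf J(W)}+\omega\Big)\le C\sqrt d\,\Lambda\omega .$$

Thus $|\pi(\mathcal A\bar u)|\le C\sqrt d\,\Lambda\omega$. Taking the supremum over $f$ in (12) gives $\mathcal W_1(\pi,\widetilde\pi)\le C\sqrt d\,\Lambda\omega$. Multiplying by $K\gamma/c_0$ proves the theorem. ∎

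### B.3 Proof of Theorem 2

*Step 1: variance.* We claim that, for deterministic $x_0$, $1$-Lipschitz $f$ and $T\le n$,
$$\operatorname{Var}f(x_T)\le C(T+d\Lambda^2).\tag{13}$$
Let $r=\sqrt{s_*d}$ and $\alpha=2\kappa^2/(nr)$. Define
$$\mathcal Tg(y)=\sup_{v\in\mathbb R^d}\Big\{\mathbb E_{\xi\sim\nu_{y-v}}\,g\big(y-b(y-v)+\xi\big)-\alpha|v|^2\Big\}.$$
For each $v$ the expectation is one step of a translated chain, so $\mathcal T$ preserves $1$-Lipschitz functions.

Let $y'=y-b(y-v)+\xi$, and couple it optimally with one step $x'$ of the chain from $x$. Then
$$\mathbb E|y'-x'|^2\le\Big(\big(1-\tfrac1n\big)|x-y|+\tfrac\kappa n|v|\Big)^2+\frac{(|x-y|+|v|)^2}{2n}\le|x-y|^2+\frac{2\kappa^2}n|v|^2 .$$
By induction on $j$, this gives
$$\mathcal T^jf(y)\le P^jf(x)+|x-y|^2/r+r\qquad\text{for all }x,y.\tag{14}$$

Put $g_t=\mathcal T^{T-t}f$ and $\bar g_t=H_{s_*}g_t$. Taking $v=\sqrt{s_*}Z$ and $y=x+v$ in the definition of $\mathcal T$ shows that $P\bar g_{t+1}\le\bar g_t+\alpha r^2$. Together with (14) and $|\bar g_t-g_t|\le r$, this gives
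$$f(x_T)-\mathbb Ef(x_T)\le Cr+\sum_{t<T}\Delta_t,\qquad\Delta_t=\bar g_{t+1}(x_{t+1})-P\bar g_{t+1}(x_t).\tag{15}$$

The $\Delta_t$ are martingale differences. To bound them, let $g=g_{t+1}(\cdot-\mathbb Eb(x_t))$ and $W=x_t+\sqrt{s_*}Z$. Conditional expectation minimizes the mean squared error, so by Jensen's inequality
$$\|\Delta_t\|_2\le\big\|\bar g_{t+1}(x_{t+1})-\bar g_{t+1}(x_t-\mathbb Eb(x_t))\big\|_2\le\kappa+\|g(W+\xi_t)-g(W)\|_2 .$$
Use Lemma 5 with $n/2<R\le n$. Let $e_j=\|g(W+\xi)-g(W)\|_2$, where $\xi$ is drawn from $\nu_{z_j}$. Lemma 3(b), applied conditionally, gives
$$e_j\le e_{j+1}+\frac Cn\Big\||z_{j+1}-z_j|\sqrt{1+\mathsf J_j}\Big\|_2,\qquad e_k\le C\sqrt{1+\mathbb E\mathsf J_k}.$$
Hence $\|\Delta_t\|_2^2\le C(\omega^2+\mathsf J(W))$. By Lemma 6 and $T\le n$,
$$\sum_{t<T}\|\Delta_t\|_2^2\le C(T\omega^2+d\Lambda)\le C(T+d\Lambda^2).$$
Applying (15) to $f$ and to $-f$ proves (13).

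*Step 2: exponential moments over one block.* Let $T_0=\lfloor n\wedge d\Lambda^2\rfloor$. Choose $v=C\sqrt d\,\Lambda$, with $C\ge1$, so that (13) is at most $v^2$ for $T\le T_0$. Put $\lambda_0=1/(12v)$. Consider the martingale $M_t=P^{T-t}f(x_t)$. Let $\Phi$ be the supremum of $\mathbb Ee^{\lambda_0|M_T-M_0|}$ over $x_0$, $f$ and $T\le T_0$.

The jumps satisfy $|M_{t+1}-M_t|\le|\xi_t|+\sqrt d$. By (6), their maximum $D$ satisfies $\mathbb Ee^{D^2/(8d)}\le2n$. This implies $\Phi<\infty$. By Jensen's inequality it also implies $\mathbb Ee^{D^2/(8d\Lambda)}\le e$, and so $\mathbb Ee^{2\lambda_0D}\le e^{1+8d\Lambda\lambda_0^2}\le4$.

Let $t_*$ be the first time at which $|M_t-M_0|>8v$. Kolmogorov's inequality gives $\mathbb P(t_*\le T)\le1/64$. By the Markov property at $t_*$ and the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\lambda_0|M_T-M_0|}\le e^{8\lambda_0v}\big(1+\Phi\,\mathbb E[e^{\lambda_0D}\mathbf 1_{t_*\le T}]\big)\le2(1+\Phi/4).$$
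Hence $\Phi\le4$. Expanding the exponential,
$$\log\mathbb Ee^{\lambda(M_T-M_0)}\le4\lambda^2/\lambda_0^2\qquad\text{for }|\lambda|\le\lambda_0.\tag{16}$$

*Step 3: all times.* Cut $[0,t]$, starting from its right end, into blocks of length $T_0$, the last one possibly shorter. On block number $i\ge0$, apply (16) conditionally to $P^{iT_0}f$, which is $e^{-iT_0/(4n)}$-Lipschitz. For $|\lambda|\le\lambda_0$,
$$\log\mathbb Ee^{\lambda(f(x_t)-\mathbb Ef(x_t))}\le\frac{4\lambda^2}{\lambda_0^2}\sum_{i\ge0}e^{-iT_0/(2n)}\le C\lambda^2(n+d\Lambda^2).$$
Undoing the scaling gives the first claim, and Chernoff's method gives the second. The statements for $\pi_\gamma$ follow from $\mathcal W_2$ convergence and Fatou's lemma. ∎

### B.4 Proofs of Propositions 2 and 3

Here $\widetilde\pi_\gamma=\mathcal N(0,\gamma I/2)$, and $\pi_\gamma$ is the law of $\theta=-\gamma\sum_{k\ge0}(1-\gamma)^k\varepsilon_k$.

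*Proposition 2.* Let $\eta$ equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise. For (a), let $\varepsilon$ have independent coordinates distributed as $\eta$, and set $r=1$. For (b), let $\varepsilon=\sqrt d\,\eta\,e$, with $e$ an independent, uniformly chosen basis vector, and set $r=\sqrt d$.

In both cases each coordinate of $\varepsilon$ has variance $1$, third moment $r/\sqrt2$ and absolute value at most $\sqrt2\,r$. For $\gamma r^2\le c$, expanding the characteristic functions gives
$$\log\mathbb Ee^{i\theta^{(j)}/\sqrt\gamma}=-\frac1{2(2-\gamma)}+\frac{i\,r\gamma^{3/2}}{6\sqrt2\,(1-(1-\gamma)^3)}+O(\gamma r^2)$$
for each coordinate $\theta^{(j)}$. So $\mathbb E\sin(\theta^{(j)}/\sqrt\gamma)\ge c\,r\sqrt\gamma$. (A sine test function is also used in [5], for $d=1$.)

The function $\sqrt{\gamma/d}\,\sum_j\sin(\theta^{(j)}/\sqrt\gamma)$ is $1$-Lipschitz and has mean zero under $\widetilde\pi_\gamma$. Hence $\mathcal W_1(\pi_\gamma,\widetilde\pi_\gamma)\ge c\,r\gamma\sqrt d$. ∎

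*Proposition 3.* Let $\varepsilon=\sqrt{1+\chi/2}\,Z$, with $\chi$ a uniform sign. Then $\theta$ has the law of $\gamma\sqrt V\,Z$, where $V=\sum_k(1-\gamma)^{2k}(1+\chi_k/2)$.

With $v=\mathbb EV$, we have $V\le3v/2$ and $\operatorname{Var}V\ge v/8$. Thus $\operatorname{Var}\sqrt V\ge\operatorname{Var}V/(6v)\ge1/48$. It follows that
$$\operatorname{Var}|\theta|\ge\gamma^2(\mathbb E|Z|)^2\operatorname{Var}\sqrt V\ge\gamma^2d/96 .\qquad∎$$

### B.5 Proof of Corollary 1

Let $\psi$ be the sigmoid function. The noise is the centered version of $(\psi(\langle X,\theta\rangle)-Y)X$. For any random scalar $\phi$ with $|\phi|\le a$, the vector $\phi X-\mathbb E\phi X$ is $O(a)$-sub-Gaussian. Hence $K=O(1)$, and clearly $L=O(1)$. Conditioning on $X$ gives $\Sigma(\theta)\succeq\mathbb E[\operatorname{Var}(Y|X)XX^\top]\succeq\sigma^2I$.

Use the same sample at $\theta$ and $\theta'$, and put $r=|\theta-\theta'|$. The difference of the two noises is the centered version of $\phi X$, for a scalar $\phi$ with $|\phi|\le|\langle X,\theta-\theta'\rangle|$. Hölder's inequality gives $\|\phi X\|_2=O(r\sqrt d)$. So $L_{\mathcal W}=O(\sqrt d)$, and (3) holds for $\gamma\le c\mu/d$.

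Finally, let $a=\sqrt{2\log2d}$, and split $\phi X$ according to whether $|\phi|\le ar$. After centering, the first part is $O(ar)$-sub-Gaussian. By Hölder's inequality, the second has $L^2$ norm $O(r\sqrt d\,e^{-a^2/4})=O(r)$. Hence $L_*=O(\sqrt{\log2d})$. ∎
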